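# Limit laws of the volume-weighted median, and what they reveal about the volumes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fluctuations of the volume-weighted median are usually deduced from assumptions on the volumes. We study the inverse problem, for prices independent of volumes. Our main result is a median analogue of Breiman's theorem on randomly weighted means. Under a mild Tauberian condition, which holds for every eventually monotone density, a weighted median that converges in law is either consistent or built on volumes with a regularly varying tail of exponent $\alpha\in[0,1)$. On the quantile scale, its limit in the second case is uniform or a truncated Cauchy law. Without any condition, we characterize consistency and all limits under a diverging normalization. We also show that, within a large class of densities, the finite-sample laws of the median determine the volume distribution up to its unit. This fails for general distributions: we exhibit a continuous law and an integer-valued law whose weighted medians, with ties broken fairly, have the same distribution at every sample size.

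KEYWORDS: weighted median; heavy tails; domains of attraction; Breiman's theorem; identifiability

MSC2020: 60F05; 60E10; 62E10; 62G32

## 1 Introduction

**Context.** Given trades $(P_i,V_i)_{i=1}^n$, a common reference price is the volume-weighted median

$$\widehat{\mathtt{VWM}}_n:=\inf\Big\{x:\ \sum_{i=1}^nV_i\mathbb 1_{\{P_i\le x\}}\ge\frac12\sum_{i=1}^nV_i\Big\}.\tag{1.1}$$

[Allouche et al., 2024] prove a central limit theorem for (1.1) when $\mathbb E[V^2]<\infty$, and deviation bounds under stronger tail assumptions. They also find that cryptocurrency volumes have tails of order $x^{-\alpha}$ with $1/\alpha\approx0.6$, so that the variance is infinite. In their results, information flows from the volumes to the median.

We ask whether it also flows back. *If the weighted median has a limit law, must the volumes have a regular tail? Does the law of the median determine the law of the volumes?* Neither answer is obvious, because a median records only which of two groups of trades is heavier, and never by how much.

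**State of the art for the methodologies.** To reduce the influence of large trades, [Allouche et al., 2024] replace $V$ by $\log(1+V/q)$, where $q$ is the median of $V$. Our results hold for any positive i.i.d. weights independent of the prices, so they also cover this choice. The design of weights against manipulation [Duffie and Dworczak, 2021, Müller et al., 2026] is a separate question, which we do not address.

**State of the art for statistical analysis.** For the weighted *mean* $\sum V_iP_i/\sum V_i$, the inverse problem is classical. [Breiman, 1965] proved that it converges in law for every integrable $P$, with at least one non-degenerate limit, if and only if the tail of $V$ is regularly varying with exponent in $[0,1)$. One price distribution suffices under moment or tail conditions [Mason and Zinn, 2005, Kevei and Mason, 2015]. Subsequential versions appear in [Kevei and Mason, 2012, Pavlenkov, 2026]. [Pitman, 2018] explains how the laws of weighted means encode the weights.

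These converses use the whole distribution of a weighted mean. The median provides only the probability that a weighted mean of biased signs is nonnegative. Convergence of such a probability is Spitzer's condition [Emery, 1975, Doney, 1995]. For a single random walk, this condition does not imply attraction to a stable law, as symmetric walks show. On the identification side, [Kwaśnicki, 2020] recovers a random walk from the restrictions of its marginal laws to the positive half-line. Here only the masses of half-lines are available, for a two-parameter family of sums. We know of no earlier converse or identification theorem for the weighted median.

**Contributions.** First, we prove the median analogue of Breiman's converse under a Tauberian condition (Theorem 2.2), and we remove the condition in several regimes (Theorem 2.3). Second, we show that the laws of the median identify the volume density up to scale (Theorem 2.4). Third, we construct two explicit volume laws that the median cannot tell apart (Theorem 2.5).

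One observation underlies all three results. The median sees the *curve* traced by the characteristic function of $V$, equipped with the measure $\mathrm du/u$, except that mirror-image arcs cancel. When no cancellation occurs, Cauchy's theorem recovers the Laplace transform from this curve.

**Organization of the paper.** Section 2 states the results and Section 3 discusses their limits. The proofs are in the Appendix.

## 2 Main theoretical results

### 2.1 Probabilistic setting

The pairs $(P_i,V_i)$ are i.i.d. copies of $(P,V)$. We assume throughout that $V>0$, that $P$ and $V$ are independent, and that the c.d.f. $F$ of $P$ is continuous. Set

$$U_n:=F(\widehat{\mathtt{VWM}}_n).$$

This is the weighted median of the uniform variables $Y_i:=F(P_i)$. Its law does not depend on $F$, and $\mathbb P(\widehat{\mathtt{VWM}}_n\le x)=\mathbb P(U_n\le F(x))$. In particular, if (1.1) converges in law for one continuous $F$, then so does $U_n$.

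Write

$$\bar G(x):=\mathbb P(V>x),\qquad S_n:=\sum_{i=1}^nV_i,\qquad r(x):=\frac{\mathbb E[V\mathbb 1_{\{V\le x\}}]}{x\,\bar G(x)}\in[0,\infty].$$

For $\alpha\in[0,2)$, the notation $V\in D_\alpha$ means that $\bar G$ is regularly varying with index $-\alpha$. The notation $V\in D_2$ means that $\mathbb E[V^2\mathbb 1_{\{V\le x\}}]$ is slowly varying.

The variable $V$ is *relatively stable* if $S_n/m_n\to1$ in probability for some constants $m_n$. This is equivalent to $r(x)\to\infty$, and also to slow variation of $\int_0^x\bar G$ [Bingham et al., 1987, Section 8.8]. It holds on $D_\alpha$ exactly when $\alpha\ge1$.

The limit variables $Z_\alpha$ are defined as follows. The variable $Z_0$ is uniform on $[-1,1]$. For $0<\alpha<1$,

$$\mathbb P(Z_\alpha\le y)=\frac12+\frac1{\pi\alpha}\arctan\Big(y\tan\frac{\pi\alpha}2\Big),\qquad |y|\le1,\tag{2.1}$$

which is a Cauchy law conditioned on $[-1,1]$. For $1\le\alpha\le2$, $Z_\alpha$ is symmetric $\alpha$-stable.

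### 2.2 Limit laws and their converses

The direct statement follows from classical results and serves to fix the picture.

**Theorem 2.1** (Limit laws). *If $V\in D_\alpha$ with $\alpha<1$, then $2U_n-1\Rightarrow Z_\alpha$. If $V$ is relatively stable, then $U_n\to1/2$ in probability. If $V\in D_\alpha$ with $\alpha\ge1$, then $b_n(2U_n-1)\Rightarrow Z_\alpha$ for some $b_n\to\infty$.*

For the converse we use either of two assumptions.

**(H$_{\rm conv}$):** There is a convex function $\widetilde G$ on some half-line $[x_0,\infty)$ such that $\int_{x_0}^\infty|\bar G-\widetilde G|<\infty$.

**(H$_{\rm dom}$):** $\liminf_{x\to\infty}r(x)>1$.

Assumption (H$_{\rm conv}$) holds if $V$ has an eventually nonincreasing density, or an eventually nonincreasing mass function on a lattice. It puts no restriction on how heavy the tail is. It also allows oscillating tails such as $x^{-1/2}(1+\frac1{10}\sin\log x)$. Assumption (H$_{\rm dom}$) requires no smoothness. Both hold when $\mathbb E[V]<\infty$.

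**Theorem 2.2** (Breiman's converse for the median). *Assume (H$_{\rm conv}$) or (H$_{\rm dom}$). If $U_n$ converges in law, then either $V$ is relatively stable or $V\in D_\alpha$ for some $\alpha\in[0,1)$. Consequently, $U_n$ has a non-degenerate limit law if and only if $V\in D_\alpha$ for some $\alpha\in[0,1)$.*

**Theorem 2.3** (Converses without a Tauberian assumption). *Let $V>0$ be arbitrary.*

1. *If $U_n\to1/2$ in probability, then $V$ is relatively stable.*
2. *If $b_n\to\infty$ and $b_n(2U_n-1)$ has a non-degenerate limit law, then $V\in D_\alpha$ for some $\alpha\in[1,2]$, and the limit is a multiple of $Z_\alpha$.*
3. *If $2U_n-1\Rightarrow Z_\alpha$ with $\alpha=0$ or $7/8\le\alpha<1$, then $V\in D_\alpha$.*

The constant $7/8$ is not optimized. Table 1 collects the three statements.

| Volume class | Normalization | Limit of $b_n(2U_n-1)$ | Converse proved under |
|---|---|---|---|
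| $D_0$ | $b_n=1$ | uniform | no assumption |
| $D_\alpha$, $0<\alpha<7/8$ | $b_n=1$ | truncated Cauchy | (H$_{\rm conv}$) or (H$_{\rm dom}$) |
| $D_\alpha$, $7/8\le\alpha<1$ | $b_n=1$ | truncated Cauchy | no assumption |
| $D_\alpha$, $1\le\alpha<2$ | $b_n\to\infty$ | symmetric stable | no assumption |
| $D_2$ | $b_n\to\infty$ | Gaussian | no assumption |

Table 1: Limit laws of the weighted median and their domains of attraction.

### 2.3 Recovering the volumes from the median

Multiplying all volumes by a constant does not change (1.1). For a large class of densities, this is the only ambiguity.

**Theorem 2.4** (Identification). *Suppose that each of $V$ and $V^*$ has a density in $L^q$ for some $q>1$, has a finite logarithmic moment $\mathbb E[\log(1+\cdot)]$, and satisfies (H$_{\rm conv}$) or (H$_{\rm dom}$). If they give the same law to $U_n$ for every $n$, then $V^*\overset{d}{=}cV$ for some $c>0$.*

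The assumptions hold for all bounded densities with finite mean. As an example, exponential volumes give the median trade the price rank $1+\mathrm{Bin}(n-1,1/2)$. By Theorem 2.4, no other law in this class does so for every $n$.

With discrete volumes, the cumulative volume can equal exactly one half of the total. The two neighbouring prices are then both weighted medians. We call *fair weighted median* the estimator that chooses between them with a fair coin. For volumes with a density, it equals (1.1) almost surely.

**Theorem 2.5** (Two volume laws with the same median). *Define $V$ and $V^*$ by*

$$\mathbb P(V>x)=\frac{6(x-\sin x)}{x^3},\qquad x>0,\tag{2.2}$$

$$\mathbb P(V^*=m)=\frac{6}{(4m^2-1)(4m^2-9)}\times\begin{cases}\dfrac{8m^2-9}{m},&m=1,3,5,\dots,\\[2mm] \dfrac{m(8m^2-23)}{m^2-1},&m=2,4,6,\dots\end{cases}\tag{2.3}$$

*Both are probability laws with finite mean. For every $n$, they give the same distribution to the fair weighted median.*

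## 3 Conclusion

The weighted median uses only comparisons between sums of volumes. For regular volume distributions, these comparisons nevertheless determine the volume law up to scale, and their convergence forces regular variation or relative stability. Theorem 2.5 shows that information can be lost once densities are no longer assumed.

Two limitations remain. We treat prices independent of volumes, whereas the forward bounds of [Allouche et al., 2024] allow dependence. We also do not know whether Theorem 2.2 holds with no Tauberian assumption. Our proof uses that assumption to prevent cancellation between mirror-image arcs.

# A Proofs of main theoretical results

The letters $c$ and $C$ denote positive constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

## A.1 General identities

Let $\varepsilon_i(p):=2\cdot\mathbb 1_{\{Y_i\le p\}}-1$, let $S'$ be an independent copy of $S$, and set $a(j,k):=\mathbb P(S_j\ge S'_k)$. By (1.1),

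$$H_n(p):=\mathbb P(U_n\le p)=\mathbb P\Big(\sum_{i=1}^nV_i\varepsilon_i(p)\ge0\Big)=\sum_{j=0}^n\binom njp^j(1-p)^{n-j}a(j,n-j).\tag{A.1}$$

Thus the laws of all the $U_n$ carry the same information as the array $a$. We also use Dirichlet's formula, valid for every real random variable $X$ as an improper integral:

$$\mathbb E[\operatorname{sign}X]=\frac2\pi\int_0^\infty\mathbb E[\sin uX]\,\frac{\mathrm du}u.\tag{A.2}$$

**Lemma A.1.** *Suppose that $U_n$ converges in law, with limit c.d.f. $H$. If $j+k\to\infty$ and $j/(j+k)$ tends to a continuity point $p\in(0,1)$ of $H$, then $a(j,k)\to H(p)$.*

*Proof.* Put $n=j+k$. The map $j\mapsto a(j,n-j)$ is nondecreasing. By (A.1) and the law of large numbers, $H_n(p-\eta)-o(1)\le a(j,k)\le H_n(p+\eta)+o(1)$ for each small $\eta>0$. □

For $j,k\ge0$, define $\Pi_{jk}(w):=\operatorname{Im}(w^j\bar w^k)/\operatorname{Im}w$. This is a polynomial in $\operatorname{Re}w$ and $(\operatorname{Im}w)^2$, bounded by $|j-k|$ on the unit disc.

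**Lemma A.2.** *A finite signed measure on the closed upper (or lower) unit half-disc is determined by the integrals of the $\Pi_{jk}$.*

*Proof.* Every real polynomial that is odd in $\operatorname{Im}w$ is a linear combination of the $\operatorname{Im}(w^j\bar w^k)$. Hence the $\Pi_{jk}$ span all polynomials in $\operatorname{Re}w$ and $(\operatorname{Im}w)^2$. These separate the points of a half-disc, so the Stone–Weierstrass theorem applies. □

**Lemma A.3.** *Suppose that $U_n$ has limit c.d.f. $H$ and that $\liminf_{x\to\infty} r(x)\le K<\infty$. Then $H(p)\ge p\,se^{-s}(1-Ks)$ for all $s>0$ and $p\in(0,1)$.*

*Proof.* Let $x\to\infty$ along a sequence with $\limsup r(x)\le K$, and take $n=\lceil s/\bar G(x)\rceil$. Suppose that one trade has $V_i>x$ and $Y_i\le p$, while the other volumes sum to at most $x$. Then $U_n\le p$, and these events are disjoint in $i$. Markov's inequality, applied conditionally on the other volumes being at most $x$, gives

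$$H_n(p)\ge np\,\bar G(x)\,(1-\bar G(x))^{n-1}\Big(1-\frac{n\bar G(x)\,r(x)}{1-\bar G(x)}\Big).$$

Conclude with $H(p)\ge\limsup H_n(p)$. □

## A.2 Proof of Theorem 2.1

Let $0<\alpha<1$. By [Breiman, 1965, Theorem 3], restated in [Kevei and Mason, 2012, Theorem 6], the weighted mean of the signs $\varepsilon_i(p)$ has a continuous limit law. This law gives mass $\frac12+\frac1{\pi\alpha}\arctan((2p-1)\tan\frac{\pi\alpha}2)$ to $[0,\infty)$. With (A.1), this is (2.1). For $\alpha=0$, we have $\max_iV_i/S_n\to1$ in probability [Darling, 1952], so $H_n(p)\to p$.

Now let $S_n/m_n\to1$ in probability. Put $Q_n^2:=\sum_{i\le n}V_i^2$ and $T_n:=\sum_{i\le n}V_i\varepsilon_i(1/2)$. The degenerate convergence criterion gives $\max_iV_i/m_n\to0$, and hence $Q_n/m_n\to0$, in probability. By Chebyshev's inequality given the volumes, $\sum V_i\varepsilon_i(p)/m_n\to2p-1$ in probability. Thus $U_n\to1/2$ and $T_n/m_n\to0$.

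**Lemma A.4.** *Suppose that $S_n/m_n\to1$ in probability and $b_n\to\infty$. Put $a_n=m_n/b_n$. Then $b_n(2U_n-1)\Rightarrow Z$ if and only if $T_n/a_n\Rightarrow Z$.*

*Proof.* Fix $x$ and set $p_n=\frac12+\frac x{2b_n}$. Write

$$\sum_{i=1}^nV_i\varepsilon_i(p_n)=T_n+R_n+\frac{xS_n}{b_n}.$$

Given the volumes, $R_n$ is centered with variance at most $2|x|Q_n^2/b_n$. If $Q_n/a_n$ is tight, (A.1) gives

$$\mathbb P\big(b_n(2U_n-1)\le x\big)=\mathbb P\big(-T_n/a_n\le x+o_{\mathbb P}(1)\big).$$

Since $T_n$ is symmetric, the equivalence follows.

It remains to show that either convergence makes $Q_n/a_n$ tight. Given the volumes, and for large $n$, the sum $T_n+R_n$ is centered, has variance at least $Q_n^2/2$, and has fourth moment at most $CQ_n^4$. By the Paley–Zygmund inequality applied to its negative part, it lies below $-cQ_n$ with probability at least $c$, where $c$ is universal. The same holds for $T_n$. Hence, for $x>0$ and large $n$,

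$$\mathbb P\big(b_n(2U_n-1)>x\big)\ge c\,\mathbb P\big(cQ_n>xS_n/b_n\big),\qquad \mathbb P(T_n<-xa_n)\ge c\,\mathbb P(cQ_n>xa_n).$$

These bounds give tightness in the two cases. □

The steps of $T_n$ are i.i.d. and symmetric, with modulus $V$. By [Feller, 1971, Section XVII.5], $T_n/a_n$ has a non-degenerate limit for some $a_n$ if and only if $V\in D_\alpha$ for some $\alpha\in(0,2]$. The limit is then symmetric $\alpha$-stable.

For $\alpha\ge1$, choose $a_n$ with $T_n/a_n\Rightarrow Z_\alpha$. Since $T_n/m_n\to0$, we have $b_n:=m_n/a_n\to\infty$, and Lemma A.4 completes the proof. □

## A.3 Proof of Theorem 2.2

For $\operatorname{Re}\lambda\ge0$ and $u>0$, set

$$\Phi(\lambda):=1-\mathbb E[e^{-\lambda V}],\qquad \ell(u):=\frac{u\Phi'(u)}{\Phi(u)}\in(0,1],\qquad\theta(u):=\arg\Phi(\mathrm iu).$$

We have $u\ell'=\ell-\ell^2+u^2\Phi''/\Phi$, and $y^2e^{-y}\le1-e^{-y}$ for $y\ge0$. Therefore

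$$|u\,\ell'(u)|\le1.\tag{A.3}$$

Our aim is to show that $\ell(u)$ converges as $u\downarrow0$. The Tauberian assumptions enter only through the next lemma.

**Lemma A.5.** *Under (H$_{\rm conv}$) or (H$_{\rm dom}$), there are $u_0$ and $C$ with the following properties. For $0<u\le u_0$, we have $\operatorname{Im}\Phi(\mathrm iu)>0$ and*

$$|\log\Phi(\mathrm iu)-\log\Phi(u)|\le C\ell(u).\tag{A.4}$$

*For $0<v\le u_0/2$ and $\eta>0$,*

$$\operatorname{Leb}\{u\in[v,2v]:\theta(u)\le\eta\,\ell(u)\}\le C\sqrt\eta\,v.\tag{A.5}$$

*Proof.* Assume first (H$_{\rm dom}$). Put $x=\pi/(2u)$ and $m=\mathbb E[V\mathbb 1_{\{V\le x\}}]/x$. For small $u$, we have $m\ge(1+c)\bar G(x)$. Consequently,

$$\operatorname{Im}\Phi(\mathrm iu)=\mathbb E[\sin uV]\ge m-\bar G(x)\ge cm,\qquad \Phi(u)\ge u\Phi'(u)\ge cm.$$

Also, $|\Phi(\mathrm iu)|$ and $\Phi(u)$ are at most $2(m+\bar G(x))\le4m$. So $\theta$ and $\ell$ are bounded below, and $|\Phi(\mathrm iu)|\asymp\Phi(u)$. This gives all the claims.

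Now assume (H$_{\rm conv}$). We may suppose $\mathbb E[V]=\infty$, since otherwise (H$_{\rm dom}$) holds. The convex function $\widetilde G$ must decrease to $0$. Replace it, to the left of a large point, by its tangent at that point. This gives a convex function $[0,\infty)\to[0,1]$, still at finite $L^1$ distance from $\bar G$. By Khinchine's representation of monotone densities, it is the survival function of a variable uniform on $[0,2Y]$, for some random $Y\ge0$. Here $\mathbb E[Y]=\infty$.

The corresponding transform is $\widetilde\Phi(\lambda)=\mathbb E[g(\lambda Y)]$, where

$$g(y)=1-\frac{1-e^{-2y}}{2y},\qquad g(\mathrm iy)=1-\frac{\sin2y}{2y}+\mathrm i\,\frac{\sin^2y}{y}.$$

For $y>0$, the real and imaginary parts of $g(\mathrm iy)$ are nonnegative. Their sum and $g(y)$ are both $\asymp y\wedge1$. Moreover, $yg'(y)\asymp y\wedge y^{-1}$ and $|g(\mathrm iy)-g(y)|\le C(y\wedge y^{-1})$. With $D(u):=\mathbb E[uY\wedge(uY)^{-1}]$, we obtain

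$$|\widetilde\Phi(\mathrm iu)|\asymp\widetilde\Phi(u),\qquad u\widetilde\Phi'(u)\asymp D(u),\qquad|\widetilde\Phi(\mathrm iu)-\widetilde\Phi(u)|\le CD(u).\tag{A.6}$$

Next, $(\Phi-\widetilde\Phi)(\lambda)=\lambda\int_0^\infty e^{-\lambda x}(\bar G-\widetilde G)(x)\,\mathrm dx$. This is $O(|\lambda|)$, and its derivative is bounded on $(0,\infty)$. Both $D(u)/u$ and $\operatorname{Im}\widetilde\Phi(\mathrm iu)/u$ exceed $c\,\mathbb E[Y\mathbb 1_{\{uY\le1\}}]$, which tends to infinity. Hence, for small $u$, (A.6) holds with $\Phi$ in place of $\widetilde\Phi$, and

$$\operatorname{Im}\Phi(\mathrm iu)\ge\tfrac12\operatorname{Im}\widetilde\Phi(\mathrm iu)>0.$$

Since $|\log z|\le C|z-1|$ when $\operatorname{Re}z\ge0$ and $|z|\ge c$, this proves (A.4).

For (A.5), let $\mathbb Q$ be the probability with density $(vY\wedge(vY)^{-1})/D(v)$, and put $k_u(y)=\sin^2(uy)/(vy\wedge1)^2$. For $u\in[v,2v]$, we have $D(u)\le2D(v)$ and $\operatorname{Im}\widetilde\Phi(\mathrm iu)\ge\frac12D(v)\,\mathbb E_{\mathbb Q}[k_u(Y)]$. It follows that

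$$\theta(u)\ge\sin\theta(u)\ge c\,\ell(u)\,\mathbb E_{\mathbb Q}[k_u(Y)].$$

If $\theta(u)\le\eta\ell(u)$, Markov's inequality therefore gives $\mathbb Q(k_u(Y)\le C\eta)\ge1/2$.

For every $y>0$, the set $\{u\in[v,2v]:k_u(y)\le C\eta\}$ has measure at most $C\sqrt\eta\,v$. Indeed, if $vy\le1$, then $k_u(y)\ge\sin^2(2)/4$. If $vy>1$, the set is covered by $O(vy)$ intervals of length $O(\sqrt\eta/y)$. Fubini's theorem gives (A.5). □

Assume now that $U_n$ converges in law. In the rest of this subsection, integrals in $u$ are over $(0,u_0)$. For $t\in\mathbb R$, define

$$L_t(u):=t+\log\Phi(u),\qquad A_t(u):=t+\log|\Phi(\mathrm iu)|.$$

By Lemma A.5, $\theta\in(0,\pi/2]$ and

$$\mathrm dL_t=\ell\,\frac{\mathrm du}u,\qquad|A_t-L_t|+\theta\le C\ell\le C.\tag{A.7}$$

**Step 1: the curve converges as a measure.** Define a positive measure on $\mathbb R\times[0,\pi/2]$ by

$$M_t(\chi):=\int\chi(A_t,\theta)\,\theta\,\frac{\mathrm du}u.$$

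By (A.7), the masses $M_t([x,x+1]\times[0,\pi/2])$ are bounded uniformly in $x$ and $t$. So the family is vaguely relatively compact, and vague convergence extends to continuous functions $\chi=O(e^{-|x|})$. We show that there is only one limit point as $t\to\infty$.

Fix distinct $s_1,s_2>0$. Let $J_1,J_2$ be geometric variables on $\{0,1,\dots\}$, independent of each other and of $S,S'$, with $\mathbb P(J_l=0)=s_l/(s_l+e^t)$. Put $X=S_{J_1}-S'_{J_2}$. The pair $e^{-t}(J_1,J_2)$ converges in law to two independent exponential variables. By Lemma A.1,

$$\mathbb E[\operatorname{sign}X]=\mathbb E[a(J_1,J_2)-a(J_2,J_1)]$$

converges as $t\to\infty$. For each $y>0$, the renewal function is finite, and

$$\mathbb P(|X|\le y)\le\mathbb P(J_1=0)\sum_{j\ge0}\mathbb P(S_j\le2y)\to0.$$

So $\mathbb E[\operatorname{sign}(X+\xi)]$ also converges, where $\xi$ is independent with characteristic function $(1-|u|/u_0)_+$.

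With $z=e^t\Phi(\mathrm iu)$, we have $\mathbb E[e^{\mathrm iuX}]=s_1s_2/((s_1+\bar z)(s_2+z))$. Formula (A.2) gives

$$\mathbb E[\operatorname{sign}(X+\xi)]=\frac2\pi s_1s_2(s_2-s_1)\int\frac{\operatorname{Im}z}{|s_1+z|^2|s_2+z|^2}\Big(1-\frac u{u_0}\Big)\frac{\mathrm du}u.$$

The term $u/u_0$ contributes $o(1)$, by dominated convergence. Hence $M_t(\chi_{s_1,s_2})$ converges, where

$$\chi_{s_1,s_2}(x,\theta):=\frac{e^x\,(\sin\theta)/\theta}{|s_1+e^{x+\mathrm i\theta}|^2\,|s_2+e^{x+\mathrm i\theta}|^2}.$$

Let $M$ be a limit point, and let $\mu$ be the image of $\chi_{1,1}M$ under the injective map $w=1/(1+e^{x+\mathrm i\theta})$. It is a finite measure on the lower unit half-disc. For $y_l=1-s_l\in(-1,1)$,

$$(y_1-y_2)\,M(\chi_{s_1,s_2})=\int\frac{(y_1-y_2)\,\mu(\mathrm dw)}{|1-y_1w|^2|1-y_2w|^2}=\sum_{j,k\ge0}y_1^jy_2^k\int\Pi_{jk}\,\mathrm d\mu.$$

The last equality comes from taking imaginary parts in the expansion of $(1-y_1w)^{-1}(1-y_2\bar w)^{-1}$. The left-hand side does not depend on the limit point. By Lemma A.2, neither does $\mu$. Since $\chi_{1,1}>0$, neither does $M$.

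Thus $M_t\to M$. A shift of $t$ translates $M_t$ in $x$, so $M$ is translation invariant:

$$M=\mathrm dx\otimes\Lambda(\mathrm d\theta)\quad\text{for a finite measure }\Lambda\text{ on }[0,\pi/2].\tag{A.8}$$

**Step 2: from the imaginary axis to the real axis.** For $f\in C^1(\mathbb R)$ with $\|f\|:=\sup_xe^{|x|}|f'(x)|<\infty$, set

$$N_t(f):=\int\big[f(L_t)-f(A_t)\big]\frac{\mathrm du}u.$$

By (A.7), the integral converges absolutely, and $|N_t(f)|\le C\|f\|$ uniformly in $t$.

First let $f$ be the convolution of a real function in $C_c^\infty$ with a Gaussian density. Then $f$ is entire, and $f$ and $f'$ are $O(e^{-|\operatorname{Re}\zeta|})$ on the strip $|\operatorname{Im}\zeta|\le\pi/2$. Apply Cauchy's theorem to $f(t+\log\Phi(\lambda))/\lambda$ on the quarter-annulus

$$\epsilon\le|\lambda|\le u_0,\qquad0\le\arg\lambda\le\pi/2.$$

On this set $\operatorname{Re}\Phi\ge0$ and $\Phi\ne0$. The inner arc contributes nothing as $\epsilon\to0$, because $\Phi\to0$. The outer arc contributes $o(1)$ as $t\to\infty$. Hence

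$$\int\big[f(A_t+\mathrm i\theta)-f(L_t)\big]\frac{\mathrm du}u=o(1).$$

Taking real parts gives

$$N_t(f)=M_t(\chi_f)+o(1),\qquad\chi_f(x,\theta):=-\int_0^1\operatorname{Im}f'(x+\mathrm iy\theta)\,\mathrm dy.$$

By Step 1, $N_t(f)$ converges.

Such convolutions approximate every element of $C_c^\infty$ in $\|\cdot\|$. So $N_t$ converges as a distribution. Since $N_{t+h}(f)=N_t(f(\cdot+h))$, the limit is translation invariant, and hence constant. There is thus $\kappa_0\in\mathbb R$ such that

$$N_t(f)\to\kappa_0\int_{\mathbb R}f\qquad\text{for all }f\in C_c^\infty.\tag{A.9}$$

**Step 3: $\ell$ has at most one positive limit point.** Set

$$\kappa:=\kappa_0+\int_{(0,\pi/2]}\frac{\Lambda(\mathrm d\theta)}\theta\in(-\infty,\infty].$$

Suppose that $v_i\downarrow0$ and $\ell(v_i)\to\ell_*>0$. We claim that $1/\ell_*=\kappa$.

Put $t_i=-\log\Phi(v_i)$, and write $L$ and $A$ for $L_{t_i}$ and $A_{t_i}$, so that $L(v_i)=0$. Let $\delta_0=\ell_*^2/8$. By (A.3) and the monotonicity of $L$, for large $i$,

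$$|L(u)|\le\delta_0\quad\Longrightarrow\quad\ell(u)\ge\frac{\ell_*}2\quad\text{and}\quad|\ell(u)-\ell(v_i)|\le\frac{2|L(u)|}{\ell_*}.\tag{A.10}$$

Take $\delta\le\delta_0/2$ and a smooth probability density $f$ supported in $[-\delta,\delta]$. Then

$$\int f(L)\,\frac{\mathrm du}u=\int f(L)\,\frac{\mathrm dL}\ell=\frac1{\ell(v_i)}+O(\delta),\tag{A.11}$$

where the implied constant depends only on $\ell_*$.

Consider $E_i:=\{u\le u_0:|A(u)|\le\delta\}$. At each point of $E_i$, either $|L|\le\delta_0$ or $|A-L|\ge\delta_0/2$. In both cases $\ell\ge c$, by (A.10) or by (A.7). By (A.3), $L$ therefore increases by at least a fixed amount on each dyadic interval $[2^{-j-1}u_0,2^{-j}u_0]$ that meets $E_i$. On these intervals $|L|\le C$, so their number is bounded uniformly in $i$. Now (A.5) gives

$$\int f(A)\,\mathbb 1_{\{\theta\le\eta\}}\frac{\mathrm du}u\le C_f\sqrt\eta\qquad\text{for all large }i.\tag{A.12}$$

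Let $\omega_\eta(\theta)=1\wedge(2\theta/\eta-1)_+$. By (A.8),

$$\int f(A)\,\omega_\eta(\theta)\,\frac{\mathrm du}u\ \longrightarrow\ \int\omega_\eta(\theta)\,\frac{\Lambda(\mathrm d\theta)}\theta.$$

Letting $\eta\downarrow0$ and using (A.12), we find that $\int f(A)\,\mathrm du/u\to\kappa-\kappa_0$. Adding (A.9) gives $\int f(L)\,\mathrm du/u\to\kappa$. Comparing with (A.11) and letting $\delta\to0$ proves the claim.

**Step 4: conclusion.** The limit points of the continuous function $\ell$ at $0$ form an interval. By Step 3, this interval contains at most one positive number. Hence $\ell(u)\to\alpha$ for some $\alpha\in[0,1]$, and $\Phi$ is regularly varying at $0$ with index $\alpha$.

Karamata's Tauberian theorem [Bingham et al., 1987, Corollary 8.1.7] now applies. If $\alpha<1$, it gives $V\in D_\alpha$. If $\alpha=1$, it gives slow variation of $\int_0^x\bar G$, that is, relative stability. The last sentence of Theorem 2.2 follows from Theorem 2.1. □

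## A.4 Proof of Theorem 2.3

**Proof of 1.** Here $H(1/4)=0$. Lemma A.3, applied with $s$ small, forces $r(x)\to\infty$. □

**Proof of 2.** The assumption implies $U_n\to1/2$, so $V$ is relatively stable by part 1. By Lemma A.4, $T_n/a_n$ has the same non-degenerate limit. Thus $V\in D_\alpha$ for some $\alpha\in(0,2]$, and the limit is symmetric $\alpha$-stable. Relative stability excludes $\alpha<1$. □

**Proof of 3.** Let $7/8\le\alpha<1$. By (2.1), as $p\downarrow0$,

$$\frac{H(p)}p\to\frac{\sin\pi\alpha}{\pi\alpha}<0.14.$$

If (H$_{\rm dom}$) failed, Lemma A.3 with $K=1$ and $s=2/5$ would give $H(p)\ge0.16\,p$. So Theorem 2.2 applies, and $V\in D_\beta$ for some $\beta<1$. The laws of the $Z_\beta$ are distinct, so Theorem 2.1 gives $\beta=\alpha$.

Now let $\alpha=0$. The variable $V$ is unbounded, by Theorem 2.1. Suppose that $\bar G$ is not slowly varying. Then $\bar G(2x)\le(1-c)\bar G(x)$ along a sequence $x\to\infty$. Take $n=\lceil1/\bar G(x)\rceil$. Let $E$ be the event that at least $100$ volumes lie in $(x,2x]$ and none exceeds $2x$. By Poisson approximation, $\liminf\mathbb P(E)>0$.

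The event $\{U_n>2/3\}$ says that the top third of $[0,1]$ carries a strict majority of the volume. Given the volumes, its probability is at most $1/3$, because the three thirds are exchangeable. On $E$, we have $Q_n^2/S_n^2\le1/50$. Chebyshev's inequality then improves the bound to $36\cdot\frac29\cdot\frac1{50}=0.16$. So $\liminf_n\mathbb P(U_n>2/3)<1/3$, which contradicts the uniform limit. □

## A.5 Proof of Theorem 2.4

Let $\varphi(u)=\mathbb E[e^{\mathrm iuV}]$. Stars denote the corresponding objects for $V^*$. By (A.1), $a=a^*$.

By the Hausdorff–Young inequality and the logarithmic moment, there is an integer $N\ge1$ such that

$$\int_0^\infty|\varphi|^{2N}\,|1-\varphi|\,\frac{\mathrm du}u<\infty,$$

and likewise for $\varphi^*$. Let $\sigma$ be the image of the finite signed measure $|\varphi|^{2N}\operatorname{Im}\varphi\,\mathrm du/u$ under $u\mapsto\operatorname{Re}\varphi+\mathrm i|\operatorname{Im}\varphi|$. By (A.2),

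$$\frac2\pi\int\Pi_{jk}\,\mathrm d\sigma=2a(j+N,k+N)-1.$$

Lemma A.2 gives $\sigma=\sigma^*$.

By Lemma A.5, $\operatorname{Im}\varphi$ and $\operatorname{Im}\varphi^*$ are positive on some interval $(0,u_0]$. Since both laws have densities, $|\varphi|$ and $|\varphi^*|$ are at most some $\rho\in(0,1)$ on $[u_0,\infty)$. Dividing $\sigma$ by $|w|^{2N}\operatorname{Im}w$ shows that the images of $\mathrm du/u$ under $\varphi$ and $\varphi^*$ agree on $\{|w|>\rho\}$. Hence, for $n\ge2N$,

$$\int_0^\infty\varphi^n(1-\varphi)\frac{\mathrm du}u-\int_0^\infty(\varphi^*)^n(1-\varphi^*)\frac{\mathrm du}u=O(\rho^n).\tag{A.13}$$

The function $\varphi$ is holomorphic in the upper half-plane and continuous on its closure. It tends to $1$ at the origin and, by the Riemann–Lebesgue lemma, uniformly to $0$ at infinity. Rotating the contour, we may replace $\varphi$ in (A.13) by $\mathcal L(u):=\mathbb E[e^{-uV}]$, and $\varphi^*$ by $\mathcal L^*$.

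Let $\nu$ be the image of $\mathcal L^{2N}(1-\mathcal L)\,\mathrm du/u$ under $\mathcal L$. It is a finite measure on $(0,1)$, and the moments of $\nu-\nu^*$ are $O(\rho^n)$. The Cauchy transform of $\nu-\nu^*$ therefore extends holomorphically to $\{|z|>\rho\}$. Stieltjes inversion gives $\nu=\nu^*$ on $(\rho,1)$.

This means that $\log\mathcal L^{-1}-\log(\mathcal L^*)^{-1}$ is constant on $(\rho,1)$. So $\mathcal L^*(u)=\mathcal L(cu)$ for small $u$, and for all $u>0$ by analyticity. □

## A.6 Proof of Theorem 2.5

Both laws come from the function $h(u):=\frac{3\pi}2\,u\,(1-u)_+^2$, $u\ge0$.

**The continuous law.** Integration by parts gives

$$f(x):=\frac2\pi\int_0^1h(u)\sin(ux)\,\mathrm du=\frac{6\,(2x+x\cos x-3\sin x)}{x^4}.$$

This is nonnegative by the Cusa–Huygens inequality. Indeed, $x-3\sin x/(2+\cos x)$ vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$. Also, $f$ is minus the derivative of (2.2). So it is a probability density, with $f(x)=O(x^{-3})$. Fourier inversion gives $\mathbb E[\sin uV]=h(u)$.

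**The discrete law.** Set $d_m:=\frac2\pi\int_0^\pi h(\sin\frac\omega2)\sin(m\omega)\,\mathrm d\omega$. We have

$$h\Big(\sin\frac\omega2\Big)=\frac{3\pi}2\Big(\frac74\sin\frac\omega2-\frac14\sin\frac{3\omega}2+\cos\omega-1\Big).$$

Integrating term by term yields

$$\frac{d_m}3=(-1)^{m+1}\frac{32m(m^2-2)}{(4m^2-1)(4m^2-9)}+\begin{cases}-2/m,&m\text{ odd},\\ 2m/(m^2-1),&m\text{ even}.\end{cases}$$

So $d_m$ equals the right-hand side of (2.3). In particular $d_m>0$ and $d_m=O(m^{-3})$. It follows that $\sum_md_m\sin(m\omega)=h(\sin\frac\omega2)$ on $[0,\pi]$.

**Matching the transforms.** Consider $\zeta(\lambda)=(\sqrt{1+\lambda^2}-\lambda)^2$, a function familiar from the Laplace transforms of Bessel functions. It is holomorphic in the right half-plane, continuous on its closure, and bounded by $1$. Moreover, $\zeta(\mathrm i\sin\frac\omega2)=e^{-\mathrm i\omega}$ for $\omega\in[0,\pi]$, and $\zeta(\mathrm iu)$ is real for $u\ge1$.

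The bounded holomorphic functions $\mathbb E[e^{-\lambda V}]$ and $\sum_md_m\zeta(\lambda)^m$ therefore have the same imaginary part on the imaginary axis. Both vanish as $\lambda\to+\infty$, so they are equal. Taking $\lambda=0$ gives $\sum_md_m=1$. The characteristic functions of $V$ and $V^*$ thus satisfy

$$\varphi\Big(\sin\frac\omega2\Big)=\varphi^*(\omega)\quad(0\le\omega\le\pi),\qquad\varphi(u)\in\mathbb R\quad(u\ge1).$$

Substitute $u=\sin(\omega/2)$ in (A.2). For all $j,k$,

$$\mathbb E[\operatorname{sign}(S_j-S'_k)]=\frac2\pi\int_0^1\operatorname{Im}\big(\varphi^j\bar\varphi^k\big)\frac{\mathrm du}u=\frac1\pi\int_0^\pi\mathbb E\big[\sin\omega(S_j^*-S_k^{*\prime})\big]\cot\frac\omega2\,\mathrm d\omega.$$

For every integer $m$, we have $\frac1\pi\int_0^\pi\sin(m\omega)\cot\frac\omega2\,\mathrm d\omega=\operatorname{sign}m$. Since $\mathbb E[V^*]<\infty$, Fubini's theorem shows that the right-hand side equals $\mathbb E[\operatorname{sign}(S^*_j-S^{*\prime}_k)]$.

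Finally, the fair weighted median is at most $x$ with probability

$$\frac12+\frac12\,\mathbb E\Big[\operatorname{sign}\sum_{i=1}^nV_i\,\varepsilon_i(F(x))\Big].$$

The expectation is a binomial mixture of the expectations just compared, so it is the same for $V$ and $V^*$. □
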